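\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}
\newtheorem{rem}{Remark}

\DeclareMathOperator{\prox}{Prox}
\DeclareMathOperator{\dom}{dom}
\newcommand{\lr}[1]{\langle #1\rangle}
\newcommand{\D}{\Delta}
\newcommand{\R}{\mathbb R}

\title{A short convergence proof for the primal-dual algorithm with correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short convergence proof for the primal-dual algorithm with correction (PDA-C) of Chang and Liu. It measures progress by the decrease of the primal proximal objective and adds three instances of strong convexity. It extends the range of the extrapolation parameter from $\delta>\frac{\sqrt5-1}{2}$ to $\delta>\frac12$ and needs no continuity assumption. Like the original proof, it uses that the step sizes stay away from zero. This is automatic for $\delta\ge1$. For $\delta<1$ an example shows that it can fail, and that the original theorem is false without it. We prove that the iterates are nevertheless always bounded, and that convergence is unconditional once one of the two correction tests is deleted.
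\end{abstract}

\section{Introduction}\label{sec_intro}

Let $X$ and $Y$ be finite-dimensional Euclidean spaces. Minimizing $f(Kx)+g(x)$ over $X$ leads to the saddle point problem
\begin{equation}\label{saddle}
\min_{x\in X}\max_{y\in Y}\ g(x)+\lr{Kx,y}-f^*(y),
\end{equation}
which we study under the following assumptions:
\begin{itemize}
\item $K:X\to Y$ is linear, with adjoint $K^*$ and norm $L$;
\item $g$ and $f$ are proper, convex and lower semicontinuous, and $f^*$ is the conjugate of $f$;
\item \eqref{saddle} has a solution, that is, a pair with $-K^*\bar y\in\partial g(\bar x)$ and $K\bar x\in\partial f^*(\bar y)$.
\end{itemize}

The primal-dual algorithm of Chambolle and Pock \cite{CP} alternates proximal steps of sizes $\tau$ and $\sigma$ in the two variables, and extrapolates the primal one with a parameter $\delta$. They proved convergence for $\delta=1$ and $\tau\sigma L^2<1$. Malitsky and Pock \cite{MP} replaced the knowledge of $L$ by a linesearch. In PDA-C, Chang and Liu \cite{CL} instead predict the step size $\lambda_n$ from the last dual increment, with a factor $\alpha<1/\sqrt\delta$. When $\delta<1$, they correct it until the primal increment passes a size test and a ratio test. Their main result \cite[Theorem 1]{CL} makes three claims for $\delta>\frac{\sqrt5-1}{2}$: the iterates are bounded, their cluster points solve \eqref{saddle}, and they converge if $g$ is continuous on its domain.

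The proof in \cite{CL} follows \cite{MP}. It combines four proximal inequalities, three cosine rules, the Cauchy--Schwarz inequality and Young's inequality with a tuned parameter. For $\delta<1$ the resulting remainder has no fixed sign, and a separate summation argument follows. Later, with computer-aided Lyapunov functions, Banert, Upadhyaya and Giselsson \cite{BUG} proved convergence of the fixed-step method for $\delta>\frac12$ and $\tau\sigma L^2<4/(1+2\delta)$, and Upadhyaya \cite{U} treated $0<\delta\le\frac12$. These two results need a bound in terms of $L$, which the steps of PDA-C need not satisfy. We neither use nor recover them.

\medskip\noindent\textbf{Contributions.} We work with the amount $h_n$ by which the $n$-th primal step lowers its own objective. This quantity and its basic one-step estimates are used in online learning by Campolongo and Orabona \cite{CO}. Our observation is that the \emph{sum of two consecutive decreases} cancels the extrapolation term, whatever $\delta$ is. For all $\delta>\frac12$ and $\alpha<1/\sqrt\delta$ we obtain the following.
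\begin{itemize}
\item The whole sequence converges to a solution whenever $\lim\lambda_n>0$, and so always when $\delta\ge1$ (Theorem \ref{thm_main}). No continuity of $g$ is required.
\item The sequence is bounded on every run (Proposition \ref{prop_bounded}).
\item If the ratio test is deleted, every run converges to a solution (Theorem \ref{thm_repair}).
\end{itemize}
The condition $\lim\lambda_n>0$ is not a hypothesis of \cite[Theorem 1]{CL}. It is asserted in \cite[Lemma 2]{CL} and invoked in the first line of the proof of that theorem. For $\delta<1$ the assertion is wrong, and so is the theorem as printed: Proposition \ref{prop_example} gives a run with no solution among its cluster points. The condition therefore cannot be omitted.

Section \ref{sec_prelim} contains the one tool we need. Section \ref{sec_alg} states the algorithm and gives the complete convergence proof. Section \ref{sec_vanish} deals with vanishing step sizes, the case overlooked in \cite{CL}, and Section \ref{sec_concl} concludes.

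\section{Preliminaries}\label{sec_prelim}

For a proper convex lower semicontinuous $\varphi$ and $t>0$, the point $p=\prox_{t\varphi}(u)$ is the minimizer of
\[
\ell=\varphi+\frac1{2t}\|\cdot-u\|^2 ,
\]
and is characterized by $(u-p)/t\in\partial\varphi(p)$. The map $\prox_{t\varphi}$ is nonexpansive and the graph of $\partial\varphi$ is closed; see \cite{BC}.

\begin{fact}\label{fact}
For $\ell$ and $p$ as above and any $w\in\dom\ell$,
\[
\text{\rm(i)}\ \ \ell(w)-\ell(p)\ge\frac1{2t}\|w-p\|^2,
\qquad
\text{\rm(ii)}\ \ \ell(w)-\ell(p)\le\frac t2\|s\|^2\quad\forall s\in\partial\ell(w).
\]
\end{fact}

Both parts come from the strong convexity inequality $\ell(w')\ge\ell(w)+\lr{s,w'-w}+\frac1{2t}\|w'-w\|^2$. For (i), use it at $p$ with the subgradient $0$. For (ii), minimize both sides over $w'$.

\section{Primal-Dual Algorithm with Correction}\label{sec_alg}

We write $\D x_n=x_n-x_{n-1}$ and $\D y_n=y_n-y_{n-1}$, with $\D y_0=0$.

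\medskip\hrule
\begin{algo}[PDA-C \cite{CL}]\label{algo}~
\begin{description}
\item[Step 0.] Fix $\delta>\frac12$, $0<\alpha<1/\sqrt\delta$, $\beta>0$, $0<\varrho<1$, $1<\nu\le\mu$, $\sigma_0>0$ and $(x_0,y_0)\in X\times Y$. Put $n=0$ and
\[
\zeta_0=\max\bigl\{\|x_0-\prox_{\sigma_0g}(x_0-\sigma_0K^*y_0)\|,\
\|y_0-\prox_{\beta\sigma_0f^*}(y_0+\beta\sigma_0Kx_0)\|\bigr\}.
\]
\item[Step 1.] Starting with $\lambda_n=\sigma_n$, compute
\begin{equation}\label{x_up}
x_{n+1}=\prox_{\lambda_ng}(x_n-\lambda_nK^*y_n),\qquad \zeta_{n+1}=\|\D x_{n+1}\|.
\end{equation}
\emph{Correction (only if $\delta<1$):} as long as the test
\begin{equation}\label{test}
\zeta_{n+1}\le\min\{\mu\zeta_0,\ \nu\zeta_n\}
\end{equation}
fails, multiply $\lambda_n$ by $\varrho$ and recompute \eqref{x_up}.
\item[Step 2.] Reading a quotient with zero denominator as $+\infty$, compute
\begin{align}
\sigma_{n+1}&=\min\Bigl\{\lambda_n,\ \frac{\alpha\|\D y_n\|}{\sqrt\beta\,\|K^*\D y_n\|}\Bigr\},\label{s_up}\\
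y_{n+1}&=\prox_{\beta\sigma_{n+1}f^*}(y_n+\beta\sigma_{n+1}Kz_{n+1}),
\qquad z_{n+1}=x_{n+1}+\delta\D x_{n+1}.\label{y_up}
\end{align}
\item[Step 3.] Increase $n$ by one and go to Step 1.
\end{description}
\end{algo}
\hrule\medskip

\begin{rem}
This is \cite[Algorithm 1]{CL} with a wider range of $\delta$. There the symbol $\lambda_n$ is overwritten during the correction. Here $\sigma_n$ is its value when $y_n$ is computed and $\lambda_n$ is its final value. We have also restored the factor $\beta$ in the index of the dual proximal operator, which is missing from the printed algorithm but present in its analysis \cite[(16)]{CL}. A \emph{sequence generated by PDA-C} is an infinite one, so each of its correction loops has terminated.
\end{rem}

\begin{lem}\label{lem_step}
We have $\lambda_n\le\sigma_n\le\lambda_{n-1}$ for $n\ge1$. The limit $\lambda=\lim\lambda_n$ satisfies
\begin{equation}\label{local}
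\beta\lambda^2\|K^*\D y_n\|^2\le\alpha^2\|\D y_n\|^2\qquad\forall n,
\end{equation}
and it is positive if and only if finitely many corrections are made.
\end{lem}

\begin{proof}
The ordering holds by construction, and \eqref{local} follows from $\lambda\le\sigma_{n+1}$. A correction at iteration $n$ gives $\lambda_n\le\varrho\lambda_{n-1}$, so infinitely many force $\lambda=0$. If there is none after iteration $m$, then \eqref{s_up} gives $\lambda\ge\min\{\lambda_m,\alpha/(\sqrt\beta L)\}>0$.
\end{proof}

\subsection{Convergence Analysis}\label{sec_conv}

Fix any solution $(\bar x,\bar y)$. The points $(x_n-\bar x,y_n-\bar y)$ satisfy \eqref{x_up} and \eqref{y_up}, with the same step sizes and increments, for the nonnegative functions
\[
x\mapsto g(\bar x+x)-g(\bar x)+\lr{K^*\bar y,x},\qquad
y\mapsto f^*(\bar y+y)-f^*(\bar y)-\lr{K\bar x,y}
\]
in place of $g$ and $f^*$. We may therefore assume that
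\[
(\bar x,\bar y)=(0,0),\qquad g\ge g(0)=0,\qquad f^*\ge f^*(0)=0.
\]
By \eqref{x_up}, the point $x_{n+1}$ minimizes
\[
\ell_n(x)=g(x)+\lr{Kx,y_n}+\frac1{2\lambda_n}\|x-x_n\|^2 .
\]
For $n\ge1$ we define the finite nonnegative numbers
\[
h_n=\ell_n(x_n)-\ell_n(x_{n+1}),\qquad g_n=g(x_n),\qquad
E_n=\|x_{n+1}\|^2+\tfrac1\beta\|y_n\|^2 .
\]

\begin{lem}\label{lem_main}
For $n\ge2$ we have $a_n\le a_{n-1}-b_n+r_n$, where
\begin{align*}
a_n&=E_n+2\lambda_n\bigl[(1+\delta)g_n+(\delta-1)h_n\bigr],\\
b_n&=2\lambda_{n-1}\bigl[g_{n-1}+(2\delta-1)h_{n-1}\bigr]
 +\tfrac1\beta\|\D y_n\|^2-\delta\lambda_{n-1}\lambda_n\|K^*\D y_n\|^2,\\
r_n&=2\delta(\lambda_{n-1}-\lambda_n)(h_{n-1}-g_{n-1})+2(\sigma_n-\lambda_n)\lr{Kz_n,y_n}.
\end{align*}
\end{lem}

\begin{proof}
Apply Fact \ref{fact}(i) with $w=0$ to $\ell_n$, and to the function $f^*-\lr{Kz_n,\cdot}+\frac1{2\beta\sigma_n}\|\cdot-y_{n-1}\|^2$, whose minimizer is $y_n$. As $f^*(y_n)\ge0$, this gives
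\begin{align}
\|x_{n+1}\|^2&\le\|x_n\|^2+2\lambda_n\bigl[h_n-g_n-\lr{Kx_n,y_n}\bigr],\label{one}\\
\tfrac1\beta\|y_n\|^2&\le\tfrac1\beta\|y_{n-1}\|^2-\tfrac1\beta\|\D y_n\|^2+2\sigma_n\lr{Kz_n,y_n}.\label{two}
\end{align}
Next, $0\in\partial\ell_{n-1}(x_n)$ says that $K^*\D y_n-\D x_n/\lambda_{n-1}$ belongs to $\partial g(x_n)+K^*y_n=\partial\ell_n(x_n)$. By Fact \ref{fact}(ii) with $\lambda_n\le\lambda_{n-1}$, and by the definition of $h_{n-1}$,
\begin{align*}
h_n&\le\frac{\lambda_{n-1}}2\Bigl\|K^*\D y_n-\frac{\D x_n}{\lambda_{n-1}}\Bigr\|^2
=\frac{\lambda_{n-1}}2\|K^*\D y_n\|^2-\lr{K\D x_n,\D y_n}+\frac{\|\D x_n\|^2}{2\lambda_{n-1}},\\
h_{n-1}&=g_{n-1}-g_n-\lr{K\D x_n,y_{n-1}}-\frac{\|\D x_n\|^2}{2\lambda_{n-1}} .
\end{align*}
The sum of these two lines is
\begin{equation}\label{three}
h_n+h_{n-1}\le g_{n-1}-g_n-\lr{K\D x_n,y_n}+\frac{\lambda_{n-1}}2\|K^*\D y_n\|^2 .
\end{equation}
Add \eqref{one}, \eqref{two} and $2\delta\lambda_n$ times \eqref{three}. Since $z_n=x_n+\delta\D x_n$, we get
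\begin{align*}
a_n\le{}& E_{n-1}+2\delta\lambda_n(g_{n-1}-h_{n-1})-\tfrac1\beta\|\D y_n\|^2\\
&+\delta\lambda_{n-1}\lambda_n\|K^*\D y_n\|^2+2(\sigma_n-\lambda_n)\lr{Kz_n,y_n},
\end{align*}
and the right-hand side equals $a_{n-1}-b_n+r_n$.
\end{proof}

The term $r_n$ only records changes of the step size. The two conditions $\delta>\frac12$ and $\delta\alpha^2<1$ can be read off from $b_n$ and \eqref{local}.

\begin{thm}\label{thm_main}
Let $\{(x_n,y_n)\}$ be generated by PDA-C with $\delta>\frac12$. If $\lambda>0$, which is always the case for $\delta\ge1$, then $\{(x_n,y_n)\}$ converges to a solution of \eqref{saddle}.
\end{thm}

\begin{proof}
First, whatever the value of $\lambda$, there is a constant $C$ with
\begin{equation}\label{lower}
a_n\ge\tfrac12E_n-C\qquad\forall n\ge1 .
\end{equation}
Indeed, $a_n\ge E_n$ if $\delta\ge1$. If $\delta<1$, then $\|\D x_{n+1}\|\le\mu\zeta_0$ and the definition of $h_n$ give
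\begin{equation}\label{h_bound}
h_n-g_n\le L\mu\zeta_0\|y_n\|,
\end{equation}
so $a_n\ge E_n-\lambda_0L\mu\zeta_0\|y_n\|$, which implies \eqref{lower}.

By Lemma \ref{lem_step}, $\sigma_n=\lambda_n$ for large $n$. For these $n$, Lemma \ref{lem_main} and \eqref{local} give
\[
a_{n-1}-a_n\ge 2\lambda\, g_{n-1}
+2\bigl[(\delta-1)\lambda_{n-1}+\delta\lambda_n\bigr]h_{n-1}
+\frac1\beta\Bigl[1-\delta\alpha^2\frac{\lambda_{n-1}\lambda_n}{\lambda^2}\Bigr]\|\D y_n\|^2 .
\]
The brackets tend to $(2\delta-1)\lambda>0$ and $1-\delta\alpha^2>0$. Thus $\{a_n\}$ is eventually nonincreasing, and it converges by \eqref{lower}. It follows that $g_n$, $h_n$ and $\D y_n$ tend to $0$, and therefore $\{E_n\}$ converges. Also $\|\D x_{n+1}\|^2\le2\lambda_nh_n\to0$ by Fact \ref{fact}(i).

In particular $\{(x_n,y_n)\}$ is bounded. Let $(x^*,y^*)$ be a cluster point. Passing to the limit along a subsequence in
\[
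-K^*y_n-\frac{\D x_{n+1}}{\lambda_n}\in\partial g(x_{n+1}),\qquad
Kz_n-\frac{\D y_n}{\beta\sigma_n}\in\partial f^*(y_n)
\]
shows that $(x^*,y^*)$ is a solution, so we may take it as $(\bar x,\bar y)$. For this choice the convergent sequence $\{E_n\}$ has a subsequence tending to $0$. Hence $E_n\to0$.
\end{proof}

\begin{rem}
Inequalities \eqref{one} and \eqref{two} are standard. In the form with $h_n$, both \eqref{one} and the bound of Fact \ref{fact}(ii) appear in \cite[Section 5]{CO}. Without its $h_n$ term, $a_n$ is the energy used in \cite{MP,CL}, and the last paragraph of the proof is the usual argument going back to Opial \cite{O}. The simplification comes from \eqref{three}, which does not involve $\delta$.
\end{rem}

\section{Vanishing Step Sizes when $\delta<1$}\label{sec_vanish}

The proof of \cite[Lemma 2]{CL} infers $\lambda>0$ from the termination of each correction loop. This does not bound the total number of corrections. We now show what is lost when $\lambda=0$, what survives, and how to exclude this case.

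\subsection{A Counterexample}

On the problem $\min_x\max_y xy$ the iterates rotate, and the ratio test forces a correction in each half turn.

\begin{prop}\label{prop_example}
Let $X=Y=\R$, $K=1$ and $g=f^*=0$, so that $(0,0)$ is the only solution. Take rational $\delta\in\,]\frac12,1[$ and $\varrho\in\,]0,1[$, any $\nu\in\,]1,2[$, any admissible $\alpha$ and $\mu$, and $\beta=1$. Let $\sigma_0\in\,]0,\alpha]$ be rational with $2\sigma_0^2\le2-\nu$. From $(x_0,y_0)=(\sqrt2,1)$, PDA-C generates a bounded sequence that stays away from $(0,0)$.
\end{prop}

One such choice is $\delta=\frac34$, $\varrho=\frac12$, $\nu=\mu=\frac32$, $\alpha=1$, $\sigma_0=\frac14$. It meets all hypotheses of \cite[Theorem 1]{CL}.

\begin{proof}
Here $\sigma_{n+1}=\lambda_n$, so $w_n=(x_n,y_n)^\top$ satisfies
\[
w_{n+1}=M(\lambda_n)w_n,\qquad
M(t)=\begin{pmatrix}1&-t\\ t&1-(1+\delta)t^2\end{pmatrix},\qquad
\zeta_{n+1}=\lambda_n|y_n| .
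\]
For $0<t\le\sigma_0$ we have $2t^2<1$, and $M(t)$ has trace $T=2-(1+\delta)t^2>\nu$ and determinant $d=1-\delta t^2\in\,]0,1[$. Each $w_n$ is the image of $(\sqrt2,1)^\top$ under an invertible rational matrix, so $y_n\neq0$. Hence all $\zeta_n$ are positive and every correction loop terminates.

Suppose that $\lambda_m=\dots=\lambda_{m+N}=t$. For $m<n<m+N$, the Cayley--Hamilton theorem and the test \eqref{test} give
\[
y_{n+1}=Ty_n-d\,y_{n-1},\qquad |y_{n+1}|\le\nu|y_n| .
\]
As $T>\nu$, this excludes $y_{n-1}y_n<0$. So $y_m,\dots,y_{m+N-1}$ have the same sign. On the other hand $4d-T^2=4t^2-(1+\delta)^2t^4\ge t^2$, so the eigenvalues of $M(t)$ are $\sqrt d\,e^{\pm i\theta}$ with
\[
\frac\pi2>\theta\ge\sin\theta=\frac{\sqrt{4d-T^2}}{2\sqrt d}\ge\frac t2 .
\]
Thus $y_{m+k}=A\,d^{k/2}\cos(k\theta+\phi)$ for $0\le k\le N$ and some real $A,\phi$, and the constant sign forces $(N-1)\theta<\pi$. Each value $t_j=\varrho^j\sigma_0$ is therefore taken by $\lambda_n$ at most $2+2\pi/t_j$ times, and
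\[
\sum_n\lambda_n^2\le\sum_j\bigl(2t_j^2+2\pi t_j\bigr)<\infty .
\]
Finally, $M(t)$ differs from $\sqrt{1+t^2}$ times a rotation by a matrix of norm at most $2t^2$. Hence
\[
0<\|w_0\|\prod_{k\ge0}(1-2\lambda_k^2)\le\|w_n\|\le\|w_0\|\prod_{k\ge0}(1+3\lambda_k^2)<\infty
\qquad\forall n. \qedhere
\]
\end{proof}

\subsection{Boundedness and a Weaker Correction}

The first claim of \cite[Theorem 1]{CL} needs no condition on $\lambda$.

\begin{prop}\label{prop_bounded}
Every sequence generated by PDA-C with $\delta>\frac12$ is bounded.
\end{prop}

\begin{proof}
We use the notation of Section \ref{sec_conv}. By Theorem \ref{thm_main} we may assume $\lambda=0$. Then $\delta<1$, and $b_n\ge0$ for large $n$. From \eqref{h_bound}, $\|z_n\|\le\|x_n\|+\mu\zeta_0$ and $\lambda_n\le\sigma_n\le\lambda_{n-1}$ we obtain a constant $C_1$ with
\[
r_n\le C_1(\lambda_{n-1}-\lambda_n)\bigl(1+\max\{E_{n-1},E_n\}\bigr).
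\]
Fix $m\ge1$ such that $C_1\lambda_m\le\frac14$ and $b_n\ge0$ for $n>m$. Put $R_N=\max_{m\le n\le N}E_n$. By \eqref{lower} and Lemma \ref{lem_main},
\[
\tfrac12E_n-C\le a_n\le a_m+\tfrac14(1+R_N)\qquad(m\le n\le N).
\]
So $R_N\le4(a_m+C)+1$ for every $N\ge m$.
\end{proof}

The proofs of Theorem \ref{thm_main} and Proposition \ref{prop_bounded} use \eqref{test} only through $\zeta_{n+1}\le\mu\zeta_0$. They remain valid if the ratio test is deleted, and then all three claims of \cite[Theorem 1]{CL} hold on every run.

\begin{thm}\label{thm_repair}
Let $\delta>\frac12$ and replace \eqref{test} by $\zeta_{n+1}\le\mu\zeta_0$. Then PDA-C makes finitely many corrections in total, and $\{(x_n,y_n)\}$ converges to a solution of \eqref{saddle}.
\end{thm}

\begin{proof}
If $\zeta_0=0$, then $(x_0,y_0)$ is a solution and the sequence is constant. Let $\zeta_0>0$. For $m\ge1$ there is $s_m\in\partial g(x_m)$, and then $x_m=\prox_{tg}(x_m+ts_m)$ for all $t>0$. By nonexpansiveness,
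\begin{equation}\label{trial}
\|\prox_{tg}(x_n-tK^*y_n)-x_n\|\le2\|x_n-x_m\|+t\|K^*y_n+s_m\| .
\end{equation}
At $n=0$ the first trial is accepted by the definition of $\zeta_0$. For $n\ge1$, \eqref{trial} with $m=n$ shows that the loop terminates. So the sequence is well defined, and it is bounded by Proposition \ref{prop_bounded}.

Suppose that corrections occur at infinitely many iterations $n$, so that $\lambda=0$. By boundedness, there is $m\ge1$ such that infinitely many of these $n$ satisfy $\|x_n-x_m\|\le\mu\zeta_0/4$. For large such $n$ and $t=\lambda_n/\varrho$, the right-hand side of \eqref{trial} is below $\mu\zeta_0$. This is impossible, because that trial step was rejected. Lemma \ref{lem_step} and Theorem \ref{thm_main} now apply.
\end{proof}

\section{Conclusions}\label{sec_concl}

Convergence of PDA-C follows from adding \eqref{one}, \eqref{two} and a multiple of \eqref{three}. The golden ratio and the continuity of $g$ play no role. The size test is needed only to bound the energy from below and, when the steps vanish, to control $r_n$. The ratio test is never needed and can destroy convergence. Without it, the method converges for all $\delta>\frac12$ and $0<\alpha<1/\sqrt\delta$.

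\end{document}
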